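\documentclass[12pt,oneside]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{note}{Note}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title[Mixture components for a stationary copula]{On the number of mixture components needed to approximate a stationary copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mixture of normals, combined with a transformation of each margin, can approximate any copula density. Such models are used in high dimensions in the hope that few components will do. We determine when this is so for the copula of $M$ consecutive terms of a stationary sequence. The error is total variation, and both the covariance matrices and the transformations may be chosen freely.

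If the sequence has a finite information rate, subexponentially many components reach every accuracy exactly when its conditional laws given the tail $\sigma$-field are already limits of normal laws under common transformations. If it is also weakly mixing, then at every error level in $(0,1)$ the least number of components has the same exponential growth rate $\Gamma\in[0,\infty]$, a minimal mutual information rate. When the tail $\sigma$-field is trivial, $\Gamma=0$ only for Gaussian copulas. For an Archimedean copula with a completely monotone generator, the best limiting error with subexponentially many components is one minus the largest atom of the frailty, and so equals one for the Clayton and Gumbel copulas. The two general theorems also cover product components and Gaussian copula components with their own margins. They give Wyner's common information theorem, with a strong converse, for stationary ergodic sources of finite information rate.
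\end{abstract}

\maketitle

\section{Introduction}

This paper asks how many components a finite mixture needs in order to approximate a copula of high dimension. \citet{KK} showed that every copula density on $(0,1)^M$ is an $L_1$ limit of densities
\begin{equation}\label{eq:qR}
q_R=\sum_{r=1}^R\pi_r\,\frac{\phi_{\mu_r,\Sigma_r}\circ\mathfrak F_H^{-1}}{\prod_{i}h_i\circ H_i^{-1}} .
\end{equation}
Here $\phi_{\mu,\Sigma}$ is a normal density, the $H_i$ are distribution functions with densities $h_i$, and $\mathfrak F_H(x)=(H_1(x_1),\dots,H_M(x_M))$. Bernstein copulas are also dense, but their size is exponential in $M$. A main argument for \eqref{eq:qR} is that each component has only $O(M^2)$ parameters, which Khaled and Kohn point out makes the model more parsimonious in certain cases. Whether a given copula is such a case depends on how fast $R$ must grow with $M$.

We study this question for the copulas of a stationary sequence. They include Markov copulas, stationary vines, Archimedean copulas with a completely monotone generator, and stationary Gaussian and Student copulas. There are two main results, both for sequences with a finite information rate.

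Theorem~\ref{thm:tail} finds the exact error that $e^{o(M)}$ components can reach. Such a mixture can account for whatever is determined by the remote past, such as a random scale, and for nothing else. Once the remote past is given, the target must already look like a single component. Theorem~\ref{thm:rate} gives the exact cost for weakly mixing sequences. There is a constant $\Gamma\in[0,\infty]$ such that the best error with $e^{\rho M}$ components tends to one if $\rho<\Gamma$ and to zero if $\rho>\Gamma$.

For the standard families the consequences are mostly negative. A Markov copula with a positive density is either Gaussian or needs at least exponentially many components. The Clayton copula needs exponentially many although it has a single latent factor, and no choice of the $H_i$ helps. With the isotropic covariance matrices of Khaled and Kohn's approximation theorem, the Gaussian AR(1) copula with coefficient $\beta$ needs $(1+|\beta|)^{M}e^{o(M)}$ components. On the positive side, $O(\sqrt M)$ components with full covariance matrices suffice for a Student copula.

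We now turn to earlier work. Bernstein copulas are due to \citet{SS}. Copulas of normal mixtures were used by \citet{Tewari} and, for time series, by \citet{Klo}. \citet{KosK} give every component its own margins. The approximation theory of mixtures mostly keeps the dimension fixed. \citet{ZM} and \citet{LB} bound the error by a power of $1/R$ times a constant that can be exponential in the dimension. \citet{MWY} find the optimal order for univariate normal location mixtures, and \citet{Nguyen} studies when Kullback--Leibler approximation is possible. In high dimensions, \citet{Austin} decomposes measures of small dual total correlation into components that are close to products in a transport metric, which is much weaker than total variation.

The closest results come from information theory. For independent copies of a pair of finitely valued variables, \citet{Wyner} found the growth rate of the number of components that make the two sequences independent. \citet{YT18} proved an exponential strong converse in total variation, and \citet{YT20} extended Wyner's formula to continuous variables under regularity conditions. Our upper bounds use the soft covering lemma from this literature \citep{Wyner,HV,Cuff}. Our lower bounds start from a change of measure, as in \citet{TW}, who build on work of Gu and Effros. They also use the chain rule in the manner of the pinning lemma \citep{RT}. What is new, to our knowledge, is that the target may have arbitrary memory, the transformations are optimized along with the mixture, and the lower bounds use nothing about the components except closure under marginalization and conditioning.

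Section~\ref{S:approx} sets up the problem and characterizes subexponential growth. Section~\ref{S:rate} gives the exact rate and illustrates it with Markov copulas. Sections~\ref{S:arch} and~\ref{S:ell} treat Archimedean and elliptical copulas. Section~\ref{S:wyner} applies the results to common information, and Section~\ref{S:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Approximation properties of mixtures on a unit hypercube of high dimension}\label{S:approx}

\subsection{Targets and approximating mixtures}

Throughout, $U=(U_t)_{t\in\mathbb Z}$ is a stationary sequence in $[0,1]^d$ whose coordinates are uniformly distributed. The case $d=1$ is the main one. The law $P_M$ of $(U_1,\dots,U_M)$ is a copula, and we assume that it has a density $c_M$. The numbers $D_M=\int c_M\log c_M$ are superadditive, so the \emph{information rate}
\[ D=\lim_M D_M/M=\sup_M D_M/M \]
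exists in $[0,\infty]$. When $D<\infty$ we put $\Delta_M=MD-D_M$, which is nonnegative and $o(M)$. For a scalar Markov chain, $D=\Delta_M=D_2$.

Let $\cP_k$ be the space of probability measures on $[0,1]^{dk}$ with the weak topology. We write $\KL$ for the Kullback--Leibler divergence and $\TV$ for the total variation distance, which is half the $L_1$ distance.

The components of \eqref{eq:qR} cannot be chosen separately, because they share $H$. The following language allows for this. A \emph{scheme} specifies, for each $k$, a nonempty collection of \emph{dictionaries}, which are nonempty sets of absolutely continuous laws in $\cP_k$. A \emph{mixture} is a finite convex combination of members of one dictionary. For $0<\eps<1$, let
\[ R_M(\eps)=\inf\{R:\ \TV(P_M,G)\le\eps\text{ for some mixture $G$ with $R$ components}\}. \]
We have four schemes in mind.
\begin{itemize}
\item The \emph{normal scheme} has one dictionary $\cD_H$ for each choice of distribution functions $H_1,\dots,H_{dk}$ with positive densities on $\mathbb R$. It consists of the laws of $\mathfrak F_H(X)$, where $X$ is any nonsingular normal vector. Its mixtures are \eqref{eq:qR}.
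\item The \emph{isotropic scheme} is the same, with each covariance matrix a multiple of the identity.
\item The \emph{meta-Gaussian scheme} has a single dictionary, consisting of all densities with a Gaussian copula and arbitrary margins.
\item The \emph{product scheme} has a single dictionary, consisting of all products of univariate densities. Its mixtures include the Bernstein and checkerboard copulas.
\end{itemize}

\begin{note}
The copula of a normal mixture is \eqref{eq:qR} with the $H_i$ equal to the margins of that mixture, so our lower bounds apply to it. Our upper bounds, like Theorem~3 of \citet{KK}, produce mixtures whose margins need not be exactly uniform.
\end{note}

Call a set $S\subset\cP_k$ \emph{admissible} if, whenever finitely many open sets each meet $S$, some dictionary meets all of them. In other words, any finitely many members of $S$ can be approximated weakly from a common dictionary. If there is a single dictionary, this says that $S$ lies in its closure. We use two conditions on a scheme.
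\begin{itemize}
\item[(C1)] For each dictionary $\cD\subset\cP_M$ and $0\le j\le M-k$, there is a dictionary $\cD'\subset\cP_k$ with the following property. If the law of $(V_1,\dots,V_M)$ is in $\cD$, then the law of $(V_{j+1},\dots,V_{j+k})$ is in $\cD'$, and almost surely so is its conditional law given $V_1,\dots,V_j$.
\item[(C2)] If $\{Q_1,\dots,Q_N\}$ is an admissible set of absolutely continuous laws and $\eta>0$, then some dictionary contains $Q_1',\dots,Q_N'$ with $\TV(Q_r,Q_r')<\eta$ for all $r$.
\end{itemize}

\begin{proposition}\label{prop:schemes}
The four schemes above satisfy {\rm(C1)} and {\rm(C2)}.
\end{proposition}

\subsection{Approximation with subexponentially many components}

Let $\cF_n=\sigma(U_t:t\le n)$, and let $\cT=\bigcap_n\cF_n$ be the tail $\sigma$-field. The conditional law of $(U_1,\dots,U_k)$ given $\cT$ is a random element of $\cP_k$. Denote its distribution by $\tau_k$, and define
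\[ \alpha=\inf_k\ \sup\{\tau_k(S):\ S\subset\cP_k\text{ closed and admissible}\}. \]
Informally, $\alpha$ is the largest probability with which the target, given its remote past, is a single component of a common dictionary.

\begin{theorem}\label{thm:tail}
Suppose that the scheme satisfies {\rm(C1)}.
\begin{enumerate}
\item[(i)] If $\eps<1-\alpha$, then $\liminf_M M^{-1}\log R_M(\eps)>0$.
\item[(ii)] If $\alpha<1$, there is $\kappa>0$ such that, for all large $M$, every mixture $G$ with $R$ components satisfies $\KL(P_M\|G)+\log R\ge\kappa M$.
\item[(iii)] Suppose also that {\rm(C2)} holds and $D<\infty$. If $\eps>1-\alpha$, then
\[ \log R_M(\eps)=O(1+\Delta_M)=o(M). \]
\end{enumerate}
\end{theorem}

No ergodicity is assumed. If $\cT$ is trivial, then $\tau_k$ is the point mass at $P_k$, and we obtain a dichotomy.

\begin{corollary}\label{cor:dich}
Let $\cT$ be trivial, and use the normal or the meta-Gaussian scheme. Either every $P_M$ is a Gaussian copula, so that one component is exact, or $R_M(\eps)$ grows at least exponentially for every $\eps\in(0,1)$.
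\end{corollary}

\begin{note}
The oracle inequality of \citet[Theorem~5]{KK} bounds the risk of a penalized estimator by a Kullback--Leibler approximation error plus a penalty of order at least $RM/n$, where $n$ is the sample size. By Theorem~\ref{thm:tail}(ii), if $\alpha<1$ for the normal scheme, this bound can be small only when $n$ is exponential in $M$.
\end{note}

\section{Asymptotic growth rate of the number of components}\label{S:rate}

A probability measure $\nu$ on $\cP_k$ represents the law $\bar\nu=\int Q\dd\nu(Q)$ as a possibly infinite mixture. The mutual information between the component and a draw from it is
\[ J(\nu)=\int\KL(Q\|\bar\nu)\dd\nu(Q). \]
Call a finite measure on $\cP_k$ admissible if its support is admissible, and set
\[ \Gamma_k=\inf\{J(\nu):\ \nu\text{ is an admissible probability measure and }\bar\nu=P_k\}, \]
with $\inf\emptyset=\infty$. Recall that $U$ is \emph{weakly mixing} if, for every bounded measurable function of finitely many terms, the absolute autocovariances tend to zero in Ces\`aro mean. This holds whenever $\cT$ is trivial.

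\begin{theorem}\label{thm:rate}
Suppose that {\rm(C1)} and {\rm(C2)} hold and $D<\infty$. Suppose either that $U$ is weakly mixing, or that $U$ is ergodic and the scheme has a single dictionary for each $k$. Then the limit
\begin{equation}\label{eq:Gamma}
\Gamma=\lim_{k\to\infty}\frac{\Gamma_k}{k}=\sup_k\frac{\Gamma_k-\Delta_k}{k}
\end{equation}
exists in $[0,\infty]$, and
\[ \lim_{M\to\infty}\frac1M\log R_M(\eps)=\Gamma\qquad\text{for every }\eps\in(0,1). \]
Moreover, either $\alpha=1$ and $\Gamma=0$, or $\alpha=0$ and $\Gamma>0$.
\end{theorem}

Thus accepting an error of $0.99$ in place of $0.01$ does not change the exponent. A statement of this kind is called a strong converse. The second expression in \eqref{eq:Gamma} shows that each fixed block length gives a lower bound on the exponent.

\subsection{Simple illustration: Markov copulas}

Let $d=1$ and let $U$ be the Markov chain with bivariate copula density $c$, so that $c_M(u)=\prod_{t<M}c(u_t,u_{t+1})$. If $c>0$ almost everywhere, the chain is absolutely regular \citep{LP}, so $\cT$ is trivial. If in addition $c$ is not Gaussian and $\int c\log c<\infty$, then $\Gamma>0$ for the normal scheme. For regular $c$ the exponent is also finite.

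\begin{proposition}\label{prop:markov}
Let $c$ be strictly positive and H\"older continuous on $[0,1]^2$, and not identically one. Then $0<\Gamma<\infty$ for the normal scheme.
\end{proposition}

The Frank and Plackett copulas are examples.

\section{Archimedean copulas}\label{S:arch}

In this section $d=1$. Section~\ref{SS:exch} computes $\alpha$ for exchangeable sequences, and Section~\ref{SS:arch} specializes the result.

\subsection{Characterization for exchangeable copulas}\label{SS:exch}

By de Finetti's theorem, an exchangeable sequence is independent and identically distributed given $\cT$, with a random marginal law $\xi$.

\begin{proposition}\label{prop:exch}
Let $U$ be exchangeable, and suppose that $\xi$ almost surely has a positive density. For the normal and isotropic schemes,
\[ \alpha=\sup_H\Pr(\xi\in\cD_H), \]
where the supremum is over univariate $H$. If $\eps>1-\alpha$, then $R_M(\eps)=O(M)$.
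\end{proposition}

So at every error level other than $1-\alpha$, the growth is at most linear or at least exponential.

\subsection{Approximation of an Archimedean copula}\label{SS:arch}

A completely monotone generator is the Laplace transform $\psi$ of a positive random variable $Z$, called the frailty. Its Archimedean copulas are the laws $P_M$ of $U_t=\psi(E_t/Z)$, where the $E_t$ are standard exponential variables, independent of each other and of $Z$ \citep{MO}.

\begin{theorem}\label{thm:arch}
For these copulas and the normal scheme, $\alpha=\max_z\Pr(Z=z)$. If $\eps\ge1-\alpha$, then $R_M(\eps)=1$. If $0<\eps<1-\alpha$, there are constants $0<\rho_1<\rho_2<\infty$ such that
\[ e^{\rho_1M}\le R_M(\eps)\le e^{\rho_2M}\qquad\text{for all large }M. \]
\end{theorem}

In the limit, subexponentially many components do no better than one. The Clayton and Gumbel copulas with positive dependence have gamma and positive stable frailties, so the limiting error is one. The Frank copula with parameter $\theta>0$ has a logarithmic frailty, and the limiting error is $1-(1-e^{-\theta})/\theta$. This last example shows that Theorem~\ref{thm:rate} fails without some ergodicity assumption.

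\begin{note}
The obstacle is that all components share $H$. Given $Z=z$ and $Z=z'$, the laws of $(U_1,\dots,U_M)$ are products with divergence $M\{z'/z-1-\log(z'/z)\}$. Truncating $\log Z$ and rounding it to a grid with mesh of order $M^{-1/2}$ shows that $R_M(\eps)=O(\sqrt M)$ for the product scheme.
\end{note}

\section{Elliptical copulas}\label{S:ell}

Again $d=1$. We consider elliptical copulas first as targets and then as components.

\subsection{Approximation of an elliptical copula}

A Student vector is a normal vector times an independent random scale. Rounding the logarithm of that scale, as in the last note, gives $R_M(\eps)=O(\sqrt M)$ for the normal scheme. Full covariance matrices are essential here. Without them even a Gaussian copula is expensive, and the exponent has a closed form.

\begin{proposition}\label{prop:gauss}
Let $U_t=\Phi(X_t)$, where $X$ is a stationary Gaussian sequence with standard normal margins and autocovariances $(2\pi)^{-1}\int_{-\pi}^\pi e^{ih\omega}f(\omega)\dd\omega$. Suppose that $\log f$ is integrable, and let $f_*=\operatorname{ess\,inf}f$. For both the isotropic and the product scheme,
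\[ \Gamma=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{f(\omega)}{f_*}\dd\omega, \]
which is infinite if $f_*=0$. For an AR(1) sequence with coefficient $\beta$, $\Gamma=\log(1+|\beta|)$.
\end{proposition}

For these targets, isotropic normal components therefore have the best exponent among all product kernels.

\subsection{Approximation properties of symmetric components}

\citet{KK} show that mixtures of Archimedean copulas miss non-exchangeable targets, and that mixtures of elliptical copulas miss radially asymmetric ones. Giving each component its own margins removes both obstacles in every fixed dimension, since all product densities become available. The obstacles reappear in the number of components.

\begin{corollary}\label{cor:sym}
Let $\cT$ be trivial and $\eps\in(0,1)$, and let the components be densities with arbitrary margins. The number of components needed for error $\eps$ grows at least exponentially in each of the following cases.
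\begin{enumerate}
\item[(i)] The components have exchangeable copulas, for instance Archimedean ones, and the $U_t$ are not independent.
\item[(ii)] The components have the copulas of elliptical densities, and some $P_k$ is not radially symmetric.
\end{enumerate}
\end{corollary}

\section{Application to the common information of two time series}\label{S:wyner}

Let $(X_t,Y_t)$ be a stationary sequence in $\mathbb R^2$, whose margins may be discrete, and write $X^M=(X_1,\dots,X_M)$. Wyner's common information is
\[ C_M=\inf I(X^M,Y^M;W), \]
where the infimum is over all $W$ given which $X^M$ and $Y^M$ are independent. Let $R^{\circ}_M(\eps)$ be the least number of terms in a mixture of laws $Q'\otimes Q''$ on $\mathbb R^M\times\mathbb R^M$ that is within total variation distance $\eps$ of the law of $(X^M,Y^M)$.

\begin{corollary}\label{cor:wyner}
Suppose that the sequence is ergodic, and that the divergence of the law of $(X^M,Y^M)$ from the product of its $2M$ univariate margins is $O(M)$. Then, for every $\eps\in(0,1)$,
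\[ \lim_M M^{-1}\log R^{\circ}_M(\eps)=\lim_M C_M/M . \]
\end{corollary}

The divergence condition holds for every source with finite alphabets. It also holds for independent copies of any pair with finite mutual information. In that case $\Delta_k=0$ and $C_k\le kC_1$, so \eqref{eq:Gamma} shows that the limit is $C_1$.

\section{Conclusion}\label{S:concl}

For stationary copulas with a finite information rate, the conditional law given the tail $\sigma$-field decides whether a mixture of subexponential size can be accurate. Under weak mixing, the size otherwise needed is governed by one exponent that does not depend on the error level. The choice of components therefore matters a great deal. Margins that vary across components reduce the cost of an Archimedean copula to $O(\sqrt M)$, whereas none of the four schemes gives a subexponential cost for a non-Gaussian Markov copula with a positive density.

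Some questions remain. We have a closed form for $\Gamma$ only in Proposition~\ref{prop:gauss}, and we have not identified the exponent in Theorem~\ref{thm:arch}. We also do not know whether requiring exactly uniform margins can increase the exponent. Finally, our lower bounds concern the whole joint law. They do not prevent a small mixture from fitting low-dimensional margins well.

\appendix
\section{Proofs}\label{app}

The space $\cP_k$ is compact, and so is the space of measures of a given mass on it. We metrize $\cP_k$ by $\varrho(Q,Q')=\sum_{l\ge1}2^{-l}|\int f_l\dd Q-\int f_l\dd Q'|$, where $(f_l)$ is dense in the unit ball of the continuous functions. Then $\varrho\le2\,\TV$.

Let $K(Q)$ be the divergence of $Q$ from the uniform law, so that $K(P_k)=D_k$. The function $K$ is nonnegative, convex and lower semicontinuous. For any law $\Lambda$ we have the standard identity
\begin{equation}\label{eq:comp}
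\int\KL(Q\|\Lambda)\dd\nu(Q)=J(\nu)+\KL(\bar\nu\|\Lambda).
\end{equation}
We also use the fact that if laws with continuous margins converge weakly to a law with continuous margins, then their copulas converge.

\begin{proof}[\textbf{Proposition~\ref{prop:schemes}}]
Marginal and conditional laws of a nonsingular normal, isotropic normal or product law are of the same type. Strictly increasing maps of the coordinates commute with conditioning and preserve copulas. This gives (C1), where for the first two schemes $\cD'$ keeps the $H_i$ of the block. The meta-Gaussian and product dictionaries contain their absolutely continuous weak limits, so they satisfy (C2).

It remains to prove (C2) for the first two schemes. For $r\le N$, let $Q_r$ be the weak limit of the laws $Q_{r,n}$ of $\mathfrak F_{H_n}(X_{r,n})$, where the $X_{r,n}$ are normal. We keep the $X_{r,n}$ and change $H_n$. The copulas converge, so the correlation matrices converge and $Q_r$ has a Gaussian copula. The limiting matrix is nonsingular, because the copula of an absolutely continuous law is absolutely continuous.

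Fix one coordinate and omit it from the notation. Let $\Phi_{r,n}$ and $\phi_{r,n}$ be the distribution function and density of that coordinate of $X_{r,n}$. Put $G_n=N^{-1}\sum_r\Phi_{r,n}$ and $\Psi_{r,n}=\Phi_{r,n}\circ G_n^{-1}$. The derivative $w_{r,n}$ of $\Psi_{r,n}$ satisfies
\[ w_{r,n}(G_n(x))=\frac{N}{1+\sum_{s\ne r}e^{\ell_s(x)}},\qquad \ell_s=\log\frac{\phi_{s,n}}{\phi_{r,n}} . \]
The derivative of the right side is at most $N\sum_{s\ne r}|\ell_s'|e^{\ell_s}/(1+e^{\ell_s})^2$ in absolute value. Each $\ell_s$ is a polynomial of degree at most two, so each term of this sum has integral at most $2$. Hence $0\le w_{r,n}\le N$, and $w_{r,n}$ has variation at most $2N^2$.

Apply Helly's theorem to the two monotone parts of $w_{r,n}$. Along a subsequence, $w_{r,n}(u_n)\to w_r(u)$ whenever $u_n\to u$ and $u$ is outside a countable set. In particular $\Psi_{r,n}$ converges uniformly to $\Psi_r(u)=\int_0^uw_r$.

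Let $F$ be the marginal distribution function of $N^{-1}\sum_rQ_r$, with density $f$. The margin of $Q_{r,n}$ is $\Psi_{r,n}\circ G_n\circ H_n^{-1}$, and $G_n\circ H_n^{-1}\to F$. So the margin of $Q_r$ is $\Psi_r\circ F$, with density $w_r(F)f$. Now put
\[ F_n(u)=(1-1/n)F(u)+u/n,\qquad \widetilde H_n=F_n^{-1}\circ G_n . \]
Then $\widetilde H_n$ is a distribution function with a positive density. With $\widetilde H_n$ in place of $H_n$, the margin becomes $\Psi_{r,n}\circ F_n$. Its density $w_{r,n}(F_n)F_n'$ tends to $w_r(F)f$ almost everywhere. Indeed, $F(u)$ avoids the exceptional countable set for almost every $u$ with $f(u)>0$, and the density tends to zero where $f=0$.

Do this for every coordinate. The Gaussian copula density is jointly continuous in a nonsingular correlation matrix and a point of the open cube. So the density of $\mathfrak F_{\widetilde H_n}(X_{r,n})$ converges to that of $Q_r$ at $Q_r$-almost every point. Scheff\'e's lemma gives convergence in total variation.
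\end{proof}

The two main theorems rest on three lemmas.

\begin{lemma}\label{lem:adm}
A weak limit of admissible measures is admissible. Under {\rm(C1)}, so is the image of an admissible measure under marginalization to a block of consecutive terms.
\end{lemma}

\begin{proof}
If $\nu_n\to\nu$, finitely many open sets that meet the support of $\nu$ all meet the support of $\nu_n$ for large $n$. This proves the first claim. For the second, marginalization is continuous, so open sets that meet the support of the image pull back to open sets that meet the original support. Some dictionary $\cD$ meets all the preimages, and then $\cD'$ meets all the given sets.
\end{proof}

The next lemma is the soft covering lemma \citep{Wyner,HV,Cuff}, combined with (C2).

\begin{lemma}\label{lem:cover}
Assume {\rm(C2)}. Let $\nu$ be an admissible probability measure such that $J(\nu)<\infty$ and $\bar\nu$ has a density $p$. Draw $Q$ from $\nu$, let $q$ be its density, draw $V$ from $Q$, and put $\iota=\log(q(V)/p(V))$. Then $E\iota=J(\nu)$ and $E\iota^-\le1$. For all real $R>1$ and $\gamma$, there is a mixture $G$ with at most $R$ components such that
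\begin{equation}\label{eq:cover}
\TV(\bar\nu,G)\le\Pr(\iota>\gamma)+(e^\gamma/R)^{1/2}.
\end{equation}
In particular, there is one such that
\begin{equation}\label{eq:cover2}
\TV(\bar\nu,G)\le\frac{2(1+J(\nu))}{\log R}+R^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
The identity $E\iota=J(\nu)$ is the definition of $J$. Since $\Pr(\iota\le-t)\le e^{-t}$, we have $E\iota^-\le1$.

Draw $n=\lfloor R\rfloor\ge R/2$ independent components from $\nu$, and let $\widehat G$ be their average. Split each density as $q=q^{(1)}+q^{(2)}$, where $q^{(1)}=q\,1\{q\le e^\gamma p\}$. The average of the $q^{(2)}$ has expected $L_1$ distance at most $2\Pr(\iota>\gamma)$ from its mean. The average of the $q^{(1)}(v)$ has variance at most $e^\gamma p(v)^2/n$. Therefore
\[ E\,\TV(\bar\nu,\widehat G)\le\Pr(\iota>\gamma)+\tfrac12(e^\gamma/n)^{1/2}, \]
which is strictly less than the right side of \eqref{eq:cover}. The sampled components almost surely form an admissible set of absolutely continuous laws, so (C2) gives \eqref{eq:cover}. For \eqref{eq:cover2}, take $\gamma=\frac12\log R$ and apply Markov's inequality to $\iota^+$.
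\end{proof}

For the lower bounds, let $G=\sum_{r\le R}\pi_rQ_r\in\cP_M$ be a mixture, let $0<\delta\le1$, and let $\widetilde P$ be a probability measure with
\begin{equation}\label{eq:tilt}
\widetilde P\le P_M/\delta,\qquad b:=\KL(\widetilde P\|G)<\infty .
\end{equation}
If $\TV(P_M,G)\le1-\delta$, the normalized minimum of $P_M$ and $G$ is such a measure, with $b\le\log(1/\delta)$.

Draw $V$ from $\widetilde P$. Given $V$, draw a label $W$ with probabilities $\pi_rq_r(V)/g(V)$, where $q_r$ and $g$ are the densities of $Q_r$ and $G$. Fix $k$. For $0\le j\le M-k$, consider the block $B_j=(V_{j+1},\dots,V_{j+k})$ and three random laws for it:
\begin{itemize}
\item $A_j$ is its conditional law given $V_1,\dots,V_j$ and $W$;
\item $A_j'$ is the conditional law of that block given the first $j$ terms under $Q_W$, evaluated at $V_1,\dots,V_j$;
\item $L_j$ is defined like $A_j'$, with $P_M$ in place of $Q_W$.
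\end{itemize}

\begin{lemma}\label{lem:chain}
Under {\rm(C1)}, each $A_j'$ lies almost surely in a nonrandom dictionary, so its distribution is admissible. Moreover,
\begin{align}
\textstyle\sum_jE\,\KL(A_j\|A_j')&\le kb,\label{eq:c1}\\
\textstyle\sum_jE\,\KL(A_j\|L_j)&\le k\log(R/\delta),\label{eq:c2}\\
\textstyle\sum_jE\,K(A_j)&\le k\{\log R+K(\widetilde P)\}.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
The law of $(V,W)$ has divergence $b$ from the law with density $\pi_rq_r(v)$, because the two have the same conditional law of the label. In particular it is absolutely continuous with respect to that law, and the first claim follows from (C1).

Let $\widetilde P_W$ be the law of $V$ given $W$. The same observation gives $E\,\KL(\widetilde P_W\|Q_W)\le b$. Since $I(V;W)\le\log R$, identity \eqref{eq:comp} gives
\[ E\,\KL(\widetilde P_W\|P_M)\le\log R+\log(1/\delta),\qquad E\,K(\widetilde P_W)\le\log R+K(\widetilde P). \]
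The blocks whose index $j$ lies in one residue class modulo $k$ are disjoint and consecutive. Expand each of the three divergences along these blocks by the chain rule, and discard the nonnegative terms from the two ends. Summing over the $k$ classes gives \eqref{eq:c1}--\eqref{eq:c3}.
\end{proof}

\begin{proof}[\textbf{Theorem~\ref{thm:tail}}]
Parts (i) and (ii) follow from one claim.

\emph{Claim. Suppose that, along a sequence $M\to\infty$, \eqref{eq:tilt} holds with a fixed $\delta$ and with $b+\log R=o(M)$. Then $\alpha\ge\delta$.}

If (i) failed, the claim would apply with $\delta=1-\eps>\alpha$. If (ii) failed, it would apply with $\widetilde P=P_M$ and $\delta=1$.

To prove the claim, let $\tau_{k,n}$ be the distribution of the conditional law of $(U_1,\dots,U_k)$ given $\cF_{-n}$. Fix $k$. By \eqref{eq:c1} and \eqref{eq:c2}, we can choose $j=j(M)\in[M/2,M-k]$ so that
\[ E\,\KL(A_j\|A_j')+E\,\KL(A_j\|L_j)\to0 . \]
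By Pinsker's inequality, $E\,\TV(A_j',L_j)\to0$. Along a subsequence, $\delta\,\Law(A_j')$ and $\delta\,\Law(L_j)$ therefore have a common weak limit $\nu_k$. It has mass $\delta$, and it is admissible by Lemmas~\ref{lem:adm} and~\ref{lem:chain}.

The law $L_j$ is a function of $V_1,\dots,V_j$, and $\delta\widetilde P\le P_M$. By stationarity, $\delta\,\Law(L_j)$ is therefore at most the distribution of the conditional law of $(U_1,\dots,U_k)$ given $U_{1-j},\dots,U_0$. That distribution tends to $\tau_{k,0}$ by the martingale convergence theorem. Hence $\nu_k\le\tau_{k,0}$.

Apply this with $n+k$ in place of $k$, and marginalize to the last $k$ terms. By Lemma~\ref{lem:adm} and stationarity, we obtain an admissible measure of mass $\delta$ that is at most $\tau_{k,n}$. As $n\to\infty$, $\tau_{k,n}\to\tau_k$ by the reverse martingale theorem. A further weak limit gives an admissible measure of mass $\delta$ that is at most $\tau_k$. Its support $S$ has $\tau_k(S)\ge\delta$. Since $k$ was arbitrary, the claim follows.

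For (iii), conditioning on more increases the expectation of the convex function $K$. So lower semicontinuity, Fatou's lemma and the chain rule give
\[ \int K\dd\tau_M\le\int K\dd\tau_{M,0}\le\liminf_{n}\,(D_{n+M}-D_n)\le MD, \]
where the last step uses $D_n/n\to D$. Since $\bar\tau_M=P_M$, identity \eqref{eq:comp} gives $J(\tau_M)\le\Delta_M$.

Fix $a_0\in(1-\eps,\alpha)$. Choose a closed admissible $S\subset\cP_M$ with $a:=\tau_M(S)\ge a_0$, and let $\nu=\tau_M(\cdot\mid S)$. Then $a\bar\nu\le P_M$, and \eqref{eq:comp} gives $J(\nu)\le\int\KL(Q\|P_M)\dd\nu\le\Delta_M/a$. The mixture in \eqref{eq:cover2} satisfies
\[ \TV(P_M,G)\le1-a+a\,\TV(\bar\nu,G)\le1-a_0+\frac{2(1+\Delta_M)}{\log R}+R^{-1/4}. \]
This is at most $\eps$ when $\log R$ is a large constant multiple of $1+\Delta_M$.
\end{proof}

\begin{proof}[\textbf{Corollary~\ref{cor:dich}}]
If $\{P_k\}$ is admissible, then $P_k$ is a limit of Gaussian copulas, and so is Gaussian. If some $P_k$ is not Gaussian, it follows that $\alpha=0$, and Theorem~\ref{thm:tail}(i) applies.
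\end{proof}

\begin{proof}[\textbf{Theorem~\ref{thm:rate}}]
Define $\Gamma$ as the supremum in \eqref{eq:Gamma}. Since $\Delta_k=o(k)$, we have $\Gamma\ge\limsup_k\Gamma_k/k\ge0$.

\emph{Step 1: the lower bound.} Suppose that $R_M(1-\delta)\le e^{\rho M}$ along a sequence $M\to\infty$, for some $\delta\in(0,1)$ and $\rho<\infty$. We show that $\Gamma\le\rho$. Take the corresponding mixtures, and take $\widetilde P$ as in \eqref{eq:tilt} with $b\le\log(1/\delta)$.

For an ergodic sequence with $D<\infty$, the theorem of \citet{Barron} states that $M^{-1}\log c_M(U_1,\dots,U_M)\to D$ almost surely. The convergence also holds in $L_1$, by Scheff\'e's lemma, because the means converge to $D$ and the negative parts have mean at most $1/M$. Hence
\[ K(\widetilde P)=\KL(\widetilde P\|P_M)+\int\log c_M\dd\widetilde P\le\log\frac1\delta+MD+\frac1\delta\int|\log c_M-MD|\dd P_M, \]
and the right side is $MD+o(M)$. Fix $k$ and let $m=M-k+1$. By \eqref{eq:c1} and \eqref{eq:c3},
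\begin{equation}\label{eq:avg}
\frac1m\sum_jE\,\KL(A_j\|A_j')\to0,\qquad\frac1m\sum_jE\,K(A_j)\le k(\rho+D)+o(1).
\end{equation}

Suppose first that $U$ is weakly mixing. The dictionary containing $A_j'$ depends on $j$, so we must find a single good position. Let $f$ be continuous with $\int f\dd P_k=0$, let $s_j$ be the sign of $Ef(B_j)$, and put $Y_j=f(U_{j+1},\dots,U_{j+k})$. Since $\widetilde P\le P_M/\delta$,
\[ \frac1m\sum_j|Ef(B_j)|\le\frac1\delta E\Big|\frac1m\sum_js_jY_j\Big|\le\frac1\delta\Big(\frac1{m^2}\sum_{j,l}|EY_jY_l|\Big)^{1/2}\to0 . \]
Together with \eqref{eq:avg}, this shows that the numbers
\[ t_j=\varrho(\Law(B_j),P_k)+E\,\KL(A_j\|A_j') \]
have an average that tends to zero. They are therefore uniformly $o(1)$ on a set of $(1-o(1))m$ indices. Since $K\ge0$, \eqref{eq:avg} shows that one index $j=j(M)$ in this set has $E\,K(A_j)\le k(\rho+D)+o(1)$.

Let $\nu$ be a subsequential limit of $\Law(A_j)$. By Pinsker's inequality it is also the limit of $\Law(A_j')$, so it is admissible. The mean of $A_j$ is $\Law(B_j)$, so $\bar\nu=P_k$. Lower semicontinuity gives $\int K\dd\nu\le k(\rho+D)$.

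Suppose instead that $U$ is ergodic and there is a single dictionary. Let $\nu$ be a subsequential limit of $m^{-1}\sum_j\Law(A_j)$. All the $A_j'$ lie in the same dictionary, so \eqref{eq:avg} again shows that $\nu$ is admissible and $\int K\dd\nu\le k(\rho+D)$. By the ergodic theorem,
\[ \Big|\frac1m\sum_jEf(B_j)\Big|\le\frac1\delta E\Big|\frac1m\sum_jY_j\Big|\to0, \]
so $\bar\nu=P_k$.

In both cases \eqref{eq:comp} gives $\Gamma_k\le k(\rho+D)-D_k=k\rho+\Delta_k$. As $k$ was arbitrary, $\Gamma\le\rho$. We have proved that
\begin{equation}\label{eq:strong}
\liminf_MM^{-1}\log R_M(\eps)\ge\Gamma\qquad\text{for every }\eps\in(0,1).
\end{equation}

\emph{Step 2: existence of the limit.} For each $M$ with $\Gamma_M<\infty$, choose an admissible $\nu_M$ with $\bar\nu_M=P_M$ and $J(\nu_M)\le\Gamma_M+1$. Let $\iota_M$ be the associated variable in Lemma~\ref{lem:cover}. Along these $M$,
\begin{equation}\label{eq:lowtail}
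\Pr(\iota_M\le\rho M)\to0\qquad\text{whenever }0\le\rho<\Gamma .
\end{equation}
Indeed, suppose that this probability is at least $\delta>0$ infinitely often. Then \eqref{eq:cover}, with $\gamma=\rho M$ and $R=4e^{\rho M}/\delta^2$, gives $R_M(1-\delta/2)\le4e^{\rho M}/\delta^2$ infinitely often, contrary to \eqref{eq:strong}.

From \eqref{eq:lowtail} and $E\iota_M^-\le1$ we get $\Gamma_M+1\ge E\iota_M\ge\rho M(1-o(1))-1$. Hence $\liminf_M\Gamma_M/M\ge\Gamma$, which proves \eqref{eq:Gamma}.

\emph{Step 3: the upper bound.} We may assume that $\Gamma<\infty$, and then every $\Gamma_M$ is finite. By \eqref{eq:lowtail} and $E\iota_M^-\le1$, we have $E(\Gamma-\iota_M/M)^+\to0$. By Step~2, $E\iota_M/M\to\Gamma$. It follows that $E(\iota_M/M-\Gamma)^+\to0$. For any $\eta>0$, the bound \eqref{eq:cover} with $\gamma=(\Gamma+\eta)M$ and $R=e^{(\Gamma+2\eta)M}$ therefore tends to zero. So $\limsup_MM^{-1}\log R_M(\eps)\le\Gamma$.

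Finally, Theorem~\ref{thm:tail} shows that $\Gamma=0$ if $\alpha>0$, and that $\Gamma>0$ if $\alpha<1$. This proves the last assertion.
\end{proof}

The next lemma supplies the upper bounds in Proposition~\ref{prop:markov} and Theorem~\ref{thm:arch}.

\begin{lemma}\label{lem:order}
Suppose that, given a latent variable, $Y_1,\dots,Y_M$ are independent and $Y_t$ is distributed as an order statistic of $N_t$ independent uniform variables. Then the law of $(Y_1,\dots,Y_M)$ is $\bar\nu$ for some $\nu$ carried by the normal dictionary with all $H_i=\Phi$, and
\[ J(\nu)\le\sum_t(1+3E\log N_t). \]
\end{lemma}

\begin{proof}
Condition on the latent variable. Then $\Phi^{-1}(Y_t)$ is an order statistic of $N_t$ independent standard normal variables $\zeta_i$. The sample mean is independent of the residuals. So this order statistic is the sum of an $\mathcal N(0,1/N_t)$ variable and an independent variable $m_t$. Since $Ee^{\zeta_i^2/4}=\sqrt2$, Jensen's inequality gives
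\[ Em_t^2\le E\max_i\zeta_i^2\le4\log(\sqrt2N_t). \]
Given the $m_t$ as well, the law $Q$ of $(Y_1,\dots,Y_M)$ is in the dictionary, and $K(Q)\le\frac12\sum_t(m_t^2+\log N_t)$. Let $\nu$ be the distribution of $Q$. By \eqref{eq:comp}, $J(\nu)\le E\,K(Q)$.
\end{proof}

\begin{proof}[\textbf{Proposition~\ref{prop:markov}}]
The only bounded Gaussian copula density is the constant one. So $\Gamma>0$ by Corollary~\ref{cor:dich} and Theorem~\ref{thm:rate}.

For finiteness, let $|c(x)-c(y)|\le L|x-y|^s$ with $0<s\le1$, and let $\eta=\min c$. Let $\mathcal B_n$ be the Bernstein polynomial of $c$ of degree $n$ in each variable. Its coefficients in the Bernstein basis are $c(a/n,a'/n)$. For $m\le n$, the coefficients of $\mathcal B_m$ in the basis of degree $n$ are $Ec(T/m,T'/m)$, where $T$ and $T'$ are hypergeometric with means $ma/n$ and $ma'/n$ and variances at most $m/4$. They differ from those of $\mathcal B_n$ by at most $Lm^{-s/2}$.

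Choose $n_0<n_1<\cdots$ with $Ln_j^{-s/2}\le\eta2^{-j-1}$ and $\log n_j=O(1+j)$. Put
\[ p_0=\mathcal B_{n_0}-\eta,\qquad p_j=\mathcal B_{n_j}-\mathcal B_{n_{j-1}}+\eta2^{-j}\quad(j\ge1). \]
Then $c=\sum_jp_j$, each $p_j$ has nonnegative coefficients in the basis of degree $n_j$, and $p_j\le2^{1-j}c$ for $j\ge1$.

Expand every factor of $\prod_tc(u_t,u_{t+1})$ in this way. This writes $c_M$ as a countable convex combination of products of beta densities with integer parameters, which are densities of uniform order statistics. The level $j_t$ chosen for the $t$th factor satisfies $\Pr(j_t=j)\le2^{1-j}$. The sample sizes satisfy $N_t\le1+n_{j_{t-1}}+n_{j_t}$, with the missing term omitted for $t=1$ and $t=M$. So $E\log N_t$ is bounded uniformly in $t$ and $M$, and Lemma~\ref{lem:order} gives $\Gamma_M=O(M)$.
\end{proof}

\begin{proof}[\textbf{Proposition~\ref{prop:exch}}]
Let $\alpha'=\sup_H\Pr(\xi\in\cD_H)$. Suppose that two distribution functions $F$ and $F^*$ with positive densities on $(0,1)$ belong to an admissible set $S\subset\cP_1$. They are then pointwise limits of $F_n$ and $F^*_n$ with
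\[ \Phi^{-1}\circ F^*_n=a_n\Phi^{-1}\circ F_n+b_n . \]
Evaluating at two points of $(0,1)$ shows that $a_n\to a>0$ and $b_n\to b$. Hence $F^*\in\cD_H$ for $H=F^{-1}\circ\Phi$. So all members of $S$ with a positive density lie in one dictionary. As $\tau_1$ is the distribution of $\xi$, we get $\alpha\le\alpha'$.

Now let $\eps>1-\alpha'$. Choose $H$ and a compact subset of $\mathbb R\times(0,\infty)$ such that, with probability greater than $1-\eps$, $\xi$ is the member of $\cD_H$ with parameters $(\mu,\sigma)$ in that set. On this event, round $(\mu,\sigma)$ to a grid of mesh $\eta M^{-1/2}$, which has $O(M/\eta^2)$ points. The original and rounded $M$-fold products have divergence $O(\eta^2)$, and so total variation distance $O(\eta)$. The mixture of the rounded laws is isotropic, and for small $\eta$ it has error at most $\eps$. Thus $R_M(\eps)=O(M)$, and Theorem~\ref{thm:tail}(i) forces $\alpha\ge\alpha'$.
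\end{proof}

\begin{proof}[\textbf{Theorem~\ref{thm:arch}}]
Given $Z=z$, the $U_t$ are independent with distribution function $F_z(u)=\exp(-z\psi^{-1}(u))$, which has a positive density. Each $F_z$ lies in the dictionary with $H=F_z^{-1}\circ\Phi$. If $F_z$ and $F_{z'}$ lie in one dictionary, then
\[ \Phi(ax+b)=\Phi(x)^{z'/z}\qquad\text{for all }x, \]
for some $a>0$ and $b$. As $x\to\infty$, the ratio $(1-\Phi(ax+b))/(1-\Phi(x))$ must then tend to $z'/z$. It tends to $0$ or $\infty$ unless $a=1$ and $b=0$, so $z=z'$. Proposition~\ref{prop:exch} now gives $\alpha=\max_z\Pr(Z=z)$. The single component $F_z^{\otimes M}$ has error at most $1-\Pr(Z=z)$, and the exponential lower bound is Theorem~\ref{thm:tail}(i).

For the upper bound, choose $0<z_0<z_1$ with $\Pr(z_0\le Z\le z_1)\ge1-\eps/2$, and condition on this event. This changes $P_M$ by at most $\eps/2$. Put $Y_t=F_{z_1}(U_t)$. Given $Z$, the $Y_t$ are independent with distribution function $y^\theta$, where $\theta=Z/z_1\in[z_0/z_1,1]$.

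This is the law of the minimum of $N$ independent uniform variables, where $N$ has the Sibuya distribution with generating function $1-(1-s)^\theta$. We have
\[ \Pr(N>n)=\prod_{j\le n}(1-\theta/j)\le(n+1)^{-\theta}, \]
so $E\log N\le1/\theta\le z_1/z_0$. By Lemma~\ref{lem:order}, the conditioned law of $(U_1,\dots,U_M)$ is $\bar\nu$, where $\nu$ is carried by the dictionary with all $H_i=F_{z_1}^{-1}\circ\Phi$ and $J(\nu)=O(M)$. By \eqref{eq:cover2}, $e^{O(M)}$ components approximate it within $\eps/2$.
\end{proof}

\begin{proof}[\textbf{Proposition~\ref{prop:gauss}}]
Let $\Sigma_k$ be the covariance matrix of $(X_1,\dots,X_k)$. Its smallest eigenvalue decreases to $f_*$, and $k^{-1}\log\det\Sigma_k\to(2\pi)^{-1}\int\log f$ \citep{GS}. Since $D_k=-\frac12\log\det\Sigma_k$, the information rate is finite. The autocovariances tend to zero, so the Gaussian sequence is mixing and Theorem~\ref{thm:rate} applies. Every isotropic component is a product. It therefore suffices to prove the upper bound for the isotropic scheme and the lower bound for the product scheme.

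If $f_*>0$, write $\mathcal N(0,\Sigma_k)$ as the mixture of $\mathcal N(\mu,f_*I)$ over $\mu\sim\mathcal N(0,\Sigma_k-f_*I)$. This gives
\[ \Gamma_k\le\tfrac12\log\det\Sigma_k-\tfrac k2\log f_* . \]

Conversely, let $\nu$ be carried by product laws, with $\bar\nu=P_k$. Let $v_i$ be the expected variance of $X_i$ given the component. Then $\Sigma_k-\mathrm{diag}(v_1,\dots,v_k)$ is positive semidefinite, and in particular $v_i\le1$. The normal law maximizes entropy for a given variance, so Jensen's inequality gives
\[ J(\nu)\ge\tfrac12\log\det\Sigma_k-\tfrac k2\log\Big(k^{-1}\sum_iv_i\Big). \]
Given $y>f_*$, choose $n$ and a unit vector $a\in\mathbb R^n$ with $a^{\mathsf T}\Sigma_na\le y$. By stationarity, $\sum_la_l^2v_{j+l}\le y$ for $0\le j\le k-n$. In the sum of these inequalities, all but at most $2n$ of the $v_i$ have weight one. So $\sum_iv_i\le ky+2n$. Let $k\to\infty$ and then $y\downarrow f_*$.

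For the AR(1) sequence, $f(\omega)=(1-\beta^2)/|1-\beta e^{i\omega}|^2$. The mean of $\log f$ is $\log(1-\beta^2)$, and $f_*=(1-\beta^2)/(1+|\beta|)^2$.
\end{proof}

\begin{proof}[\textbf{Corollary~\ref{cor:sym}}]
In each case let the allowed components form a single dictionary. Marginal and conditional laws of an exchangeable density are exchangeable, and those of an elliptical density are elliptical. So (C1) holds, as in Proposition~\ref{prop:schemes}. If $\alpha>0$, every $P_k$ lies in the closure of the dictionary. In case (i), $U$ is then exchangeable, and since $\cT$ is trivial its terms are independent. In case (ii), every $P_k$ is radially symmetric. Both conclusions are excluded, so $\alpha=0$ and Theorem~\ref{thm:tail}(i) applies.
\end{proof}

\begin{proof}[\textbf{Corollary~\ref{cor:wyner}}]
Let $F$ be the distribution function of $X_t$, and put
\[ U_{t,1}=F(X_t-)+\zeta_t\{F(X_t)-F(X_t-)\}, \]
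where the $\zeta_t$ are uniform and independent of each other and of the source. Define $U_{t,2}$ from $Y_t$ in the same way, with new uniform variables. Then $U$ is stationary and ergodic with uniform coordinates, and $X_t=F^{-1}(U_{t,1})$ almost surely. The transformation is reversible and takes the product of the margins to the uniform law. So $D_M$ equals the divergence in the statement, and $D<\infty$.

Take $d=2$, and use the single dictionary of all densities under which the two series are independent. It satisfies (C1). It satisfies (C2) because it contains its absolutely continuous weak limits.

The transformation and its inverse act on each series separately. They therefore preserve independence of the two series, and they increase neither total variation nor mutual information. A component that is not absolutely continuous can be replaced by its normalized absolutely continuous part, which is again a product, or by the uniform law if that part vanishes. This does not increase the error. Hence $R_M(\eps)=R_M^\circ(\eps)$ and $\Gamma_M=C_M$, and Theorem~\ref{thm:rate} applies.
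\end{proof}

\end{document}
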